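# Optimal Semi-Supervised Hypothesis Testing by Betting on Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tenzer, Tolochinsky and Romano (2026) proposed a sequential test that bets on predictions for unlabeled data. For a binary covariate and a binary label, they proved that their e-statistic has mean above one under the alternative, and they left the growth rate and the expected stopping time open. We determine the optimal values of both quantities for binary labels and arbitrary covariates. Under label shift, we find the log-optimal bet explicitly and prove a finite-sample, dimension-free bound on its stopping time that holds for any predictor. With a consistent predictor, the bound has the optimal leading constant as the level $\alpha$ vanishes. As the effect size vanishes, it is within a factor $1-\alpha$ of a lower bound that holds for generic distributions. We also find the minimax stopping time when a predictor must be learned in dimension $k$. Under concept shift, unlabeled data cannot improve the optimal rate.

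## 1 Introduction

Suppose that a new language model is to be compared with a deployed one. Human judgments $Y\in\{0,1\}$ of its answers are costly, while side information $X$, such as the output of an automatic judge, is cheap. If $\theta$ is the accuracy of the new model and $\theta_0$ is the reference accuracy, the question is

$$(\mathcal P_1)\qquad H_0:\theta=\theta_0\quad\text{versus}\quad H_1:\theta>\theta_0 .$$

One can also compare the conditional success probability $\eta_1(x)$ with a reference function $\eta_0(x)$:

$$(\mathcal P_2)\qquad H_0:\eta_1=\eta_0\quad\text{versus}\quad H_1:\eta_1(X)>\eta_0(X)\text{ with positive probability}.$$

Tenzer et al. (2026) study $\mathcal P_1$ under label shift, where the law of $X\mid Y$ is fixed, and $\mathcal P_2$ under concept shift, where the law of $X$ is fixed. Each step brings $n$ labeled points, $N$ unlabeled points, and $M$ datasets of the same shape drawn from the null. Their main power results (Theorems 4.1 and 4.2 there) show that their *imputed e-statistic* $\breve e$ satisfies $\mathbb E\,\breve e>1$ under the alternative, for binary $X$ and $Y$ and two specific classifiers.

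A mean above one is compatible with wealth that tends to zero, so it does not bound the time to rejection. We therefore ask: *how quickly can any valid test reject, and which bet on the predictions achieves this speed?*

### Preview of the Method and Main Contributions

Our first contribution, in Section 3, is an explicit bet that is valid for every predictor. With the Bayes predictor and two suitably chosen scalars, it is log-optimal among all e-statistics for $\mathcal P_1$. We call its growth rate $I$.

Our second contribution, in Sections 4.1–4.3, is a power analysis on an arbitrary covariate space. Write $\Delta=\theta-\theta_0$. A single test, which knows neither $\Delta$ nor the law of $X\mid Y$, satisfies

$$\mathbb E\,\tau\le(1+o(1))\,\frac{\log(1/\alpha)+\log\log(e/\Delta)}{I}\qquad\text{as }\min(\alpha,\Delta)\to0 .$$

This follows from a finite-sample inequality that also covers inaccurate predictors. We prove a lower bound for each of the two terms. No choice of classifier or score lets $\breve e$ reach the rate $I$, and the ratio of the two rates is unbounded in $N$.

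Our third contribution, in Section 4.4, is the minimax expected stopping time when the predictor is learned from $k$ features. The upper and lower bounds match jointly in $k,n,N,M,\Delta,\alpha$ and the strength of the features. Section 4.5 treats concept shift.

## 2 Background and related work

### 2.1 The setting, e-values and e-processes

Let $X$ take values in a standard Borel space. Fix $\theta_0\in(0,1)$ and integers $n,N,M\ge1$, and put $v=\theta_0(1-\theta_0)$. Let $\mathcal N$ be the set of laws of $(X,Y)$ under which $Y\sim\mathrm{Ber}(\theta_0)$. The null law $P\in\mathcal N$ is unknown and is seen only through samples. Define

$$\eta(x)=P(Y=1\mid X=x),\qquad \rho^2=\frac{\operatorname{Var}_P\eta(X)}{v},\qquad L_\theta(u)=1+\frac{(\theta-\theta_0)(u-\theta_0)}{v}.$$

Shifting the label mean to $\theta$ gives the law $P_\theta=L_\theta(y)P$, whose covariate marginal is $P_{\theta,X}=L_\theta(\eta(x))P_X$. One step consists of four independent groups of i.i.d. points:

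| $j$ | group | size $n_j$ | law |
|---|---|---|---|
| 1 | observed, labeled | $n$ | $P_\theta$ |
| 2 | observed, unlabeled | $N$ | $P_{\theta,X}$ |
| 3 | null, labeled | $Mn$ | $P$ |
| 4 | null, unlabeled | $MN$ | $P_X$ |

Steps are i.i.d. We write $\mathbb P_{P,\theta}$ for the law of one step, and also for the law of the stream. Unless marked otherwise, $\mathbb E$ is taken under $\mathbb P_{P,\theta}$ with $\theta>\theta_0$.

A *test* is a possibly randomized stopping time $\tau\ge1$ at which we reject. It is *valid* if $\mathbb P_{R,\theta_0}(\tau<\infty)\le\alpha$ for all $R\in\mathcal N$. An *e-statistic* is nonnegative and has mean at most one under every $\mathbb P_{R,\theta_0}$. An *e-process* is a process whose value at each bounded stopping time is an e-statistic. Our benchmark is the one-step divergence

$$I=I(P,\theta)=\inf_{R\in\mathcal N}\mathrm{KL}(\mathbb P_{P,\theta}\,\|\,\mathbb P_{R,\theta_0}).$$

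Let $\mathrm{kl}$ denote the Bernoulli divergence. Data processing and Pinsker's inequality give

$$I\ge n\,\mathrm{kl}(\theta,\theta_0)\ge2\Delta^2.\tag{1}$$

### 2.2 Related work

The statistic of Tenzer et al. (2026) is a soft-rank e-value: $\breve e=(M+1)K_0/\sum_{i=0}^MK_i$, where $K_i$ scores the $i$th dataset. For a simple null and alternative, Forré and Brenner (2026) show that the best score is the likelihood ratio; see also Dombowsky et al. (2026). Turner et al. (2024) introduced product bets for the two-sample null, and Ramdas (2026) attains the optimal two-sample growth rate, a weighted Jensen–Shannon divergence, on every standard Borel space. Section 4.3 shows that these rates are strictly below $I$. Choi (2026) sequentially tests a posited label-shift correction.

Prediction-powered inference (PPI; Angelopoulos et al., 2023a,b) debiases predictions with labels. Xu et al. (2024), Csillag et al. (2025) and Zhou et al. (2026) bet on such debiased estimates. Our bet multiplies a factor of this kind by the factor of Turner et al., whose validity argument we reuse. The additional ingredient is the imputation (2), which makes the product exactly log-optimal.

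The role of information projections as benchmarks is well established (Grünwald et al., 2024; Larsson et al., 2025; Agrawal et al., 2026; Ram and Ramdas, 2026). We compute the projection for this problem and attain it with a black-box predictor, uniformly in $\Delta$. The iterated logarithm near the null goes back to Farrell (1964), and our prior follows Robbins and Siegmund (1974). Orabona (2026) studies priors and expected times for bounded payoffs. Our small-effect bounds identify the constant when the whole law of $X\mid Y$ is a nuisance parameter.

The closest work to Section 4.4 is Gerber et al. (2023), on fixed-sample tests of a mixture weight from simulations. Their lower bound has a similar shape to ours, but their upper and lower bounds differ in the dependence on the weight and on $\alpha$. Their sampling model also differs from ours. Our upper bound uses sample splitting with self-normalization (Efron, 1969; Kim and Ramdas, 2024).

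## 3 Our Method: Log-Optimal Bets on Predictions

### 3.1 Batch Mode: The Bet

Let $\kappa=n/(n+N)$ and $\mathcal Z=[\theta_0,1]\times[0,\kappa/\theta_0]$. A parameter $z=(\vartheta,\lambda)\in\mathcal Z$ consists of a guess $\vartheta$ of $\theta$ and a betting fraction $\lambda$. Put $\bar\vartheta=(\vartheta+M\theta_0)/(M+1)$.

Given a prediction $u\in[0,1]$, Bayes' rule adjusts it to the pooled label frequency $\bar\vartheta$:
$$\bar u=\frac{\bar\vartheta\,u}{\theta_0L_{\bar\vartheta}(u)} .$$
The *imputed label* $r=r(u)$ is the smallest root in $[0,1]$ of

$$\kappa(\bar u-r)\bigl(1+\lambda(r-\theta_0)\bigr)=\lambda r(1-r).\tag{2}$$

Set $b(u)=1+\lambda(r-\theta_0)$ and $a(u,y)=b(u)+\lambda(y-r)/\kappa$. The payoffs of the four groups are

$$g_1=\frac{L_\vartheta(y)\,a(u,y)}{L_{\bar\vartheta}(y)},\qquad g_2=\frac{L_\vartheta(u)\,b(u)}{L_{\bar\vartheta}(u)},\qquad g_3=\frac{a(u,y)}{L_{\bar\vartheta}(y)},\qquad g_4=\frac{b(u)}{L_{\bar\vartheta}(u)} .$$

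The payoffs $g_2$ and $g_4$ do not involve the label. For a predictor $f$ with values in $[0,1]$ and a stake $\omega\in[0,1]$, define

$$e_{z,\omega}[f]=\prod_{j=1}^4\ \prod_{(X,Y)\text{ in group }j}\bigl(1-\omega+\omega\,g_j(f(X),Y)\bigr).$$

### 3.2 Validity and Log-Optimality

**Proposition 3.1.** *For all $f,z,\omega$, the bet $e_{z,\omega}[f]$ is an e-statistic. Its mean is also at most one for every $\theta\le\theta_0$, provided that $f(X)$ given $Y=1$ stochastically dominates $f(X)$ given $Y=0$.*

**Proposition 3.2.** *For every $P\in\mathcal N$ and $\theta\in(\theta_0,1]$ there are $\lambda^*\in(0,\kappa/\theta_0]$ and $R^*\in\mathcal N$ such that*
$$e_{(\theta,\lambda^*),1}[\eta]=\frac{d\mathbb P_{P,\theta}}{d\mathbb P_{R^*,\theta_0}},\qquad \mathbb E\log e_{(\theta,\lambda^*),1}[\eta]=I .$$

Both propositions are proved in Appendix A.1.

### 3.3 Sequential E-process

Let $f_t$ be any $[0,1]$-valued predictor fitted before step $t$. Put $\Lambda(d)=3+|\log d|$. Let $\pi$ be the probability measure on $\mathcal Z$ with density proportional to

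$$\frac1{d^2\Lambda(d)\log^2\Lambda(d)},\qquad d=\vartheta-\theta_0+\lambda .$$

This function is integrable because $\int_3^\infty d\Lambda/(\Lambda\log^2\Lambda)<\infty$. Writing $e^{(i)}$ for the bet evaluated on step $i$, define

$$S_t=\frac12\int_0^1\!\!\int_{\mathcal Z}\Bigl(\prod_{i\le t}e^{(i)}_{z,\omega}[f_i]+\prod_{i\le t}e^{(i)}_{z,\omega}[\theta_0]\Bigr)\,\pi(dz)\,d\omega,\qquad \tau_\alpha=\inf\{t:S_t\ge1/\alpha\}.$$

The second product uses the constant predictor $\theta_0$ and protects against poor predictions. By Proposition 3.1, $S_t$ is a nonnegative supermartingale under the null. Ville's inequality then shows that $\tau_\alpha$ is valid for any learning algorithm.

## 4 Power Analysis for General Covariates

### 4.1 Growth Rate and Stopping Time under Label Shift

For functions of $X$, let $\|\cdot\|$ be the $L^2(P_X)$ norm. Define

$$\mathrm{err}_t=\mathbb E\|f_t-\eta\|^2,\qquad \ell(\Delta)=\log\Lambda(\Delta)+2\log\log\Lambda(\Delta),\qquad \Gamma=\log(1/\alpha)+\ell(\Delta).$$

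**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon,n,N,M,\theta_0$, such that the following hold for every covariate space, every $P\in\mathcal N$, $\theta\in(\theta_0,1]$, $\alpha\in(0,1)$, and every sequence of predictors:*

*(a)* $\ \mathbb E\log S_t\ge(1-\varepsilon)\,tI-\ell(\Delta)-C-C\Delta^2\sum_{i\le t}\mathrm{err}_i$ *for all $t$;*

*(b)* $\ (1-\varepsilon)\,I\;\mathbb E\tau_\alpha\le\Gamma+C+C\Delta^2\sum_{t\le C\Gamma/\Delta^2}\mathrm{err}_t$;

*(c)* $\ (1-\varepsilon)\,n\,\mathrm{kl}(\theta,\theta_0)\;\mathbb E\tau_\alpha\le\Gamma+C$.

*Parts (a) and (b) also hold when $I$ and $\eta$ are computed from $(H,Y)$, for any measurable function $H$ of $X$.*

Part (c) gives power one at the speed of the labels-only likelihood ratio test, however poor the predictions are. In part (b), the prediction error carries the weight $\Delta^2$. It therefore costs a fraction of $\Gamma$ proportional to the average error, and it need not be small relative to $\Delta$.

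**Corollary 4.2.** *Fix $P$ and suppose that $\sup_\theta\mathrm{err}_t\to0$. Then $t^{-1}\mathbb E\log S_t\to I$ for every $\theta>\theta_0$, and*
$$\mathbb E\tau_\alpha\le(1+o(1))\,\frac{\log(1/\alpha)+\log\log(e/\Delta)}{I}\qquad\text{as }\min(\alpha,\Delta)\to0 .$$

The hypothesis can be met for all $P$ at once. Stone (1977) gives nearest-neighbor estimators whose expected squared $L^2$ error tends to zero for every law on $\mathbb R\times\{0,1\}$. Embed the covariate space measurably in $\mathbb R$ and train such an estimator on group 3, whose law does not depend on $\theta$.

Alternatively, take any pretrained score $H$ and regress $Y$ on $H$. The corollary then holds with the optimal rate for tests that see $X$ only through $H$. The proofs are in Appendix A.3.

### 4.2 Lower Bounds

**Theorem 4.3.** *(a) For all $P$ and $\theta>\theta_0$, every e-process $S'$ has $\mathbb E\log S'_t\le tI$, and every valid test has $I\,\mathbb E\tau\ge\log(1/\alpha)$.*

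*(b) For every valid test $\tau$ there is a dense $G_\delta$ subset of $\mathcal N$, in total variation, on which*
$$\limsup_{\Delta\downarrow0}\frac{I(P,\theta_0+\Delta)\;\mathbb E_{P,\theta_0+\Delta}\,\tau}{\log\log(1/\Delta)}\ge1-\alpha .$$

Part (a) is the standard change-of-measure bound (see Agrawal et al., 2026). With Corollary 4.2 it gives $\mathbb E\tau_\alpha\sim\log(1/\alpha)/I$ as $\alpha\to0$.

The constant $1-\alpha$ in part (b) cannot be increased. Reject at once with probability $\alpha'<\alpha$, and otherwise run $\tau_{\alpha-\alpha'}$ with a consistent predictor. This test is valid, and its limit superior is at most $1-\alpha'$ for every $P$. The theorem is proved in Appendix A.4.

### 4.3 Comparison with Earlier Bets

Define

$$n_{\rm pp}=\Bigl(\frac{\rho^2}{n+N}+\frac{1-\rho^2}{n}\Bigr)^{-1},\qquad n_{\rm eff}=\frac M{M+1}\,(n+N\rho^2)+\frac1{M+1}\,n_{\rm pp}.$$

Here $v/n_{\rm pp}$ is the variance of the optimally tuned PPI estimator, and $(n+N\rho^2)/v$ is the Fisher information when $P$ is known. Let $\bar\theta=(\theta+M\theta_0)/(M+1)$.

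**Proposition 4.4.** *(a) Uniformly in $P$, we have $I=n_{\rm eff}\Delta^2/(2v)+O(\Delta^3)$.*

*(b) Let $e'$ be a nonnegative statistic of one step that has mean at most one whenever all $M+1$ datasets come from a common law. Then*
$$\mathbb E\log e'\le I-(M+1)\,n\,\mathrm{kl}(\bar\theta,\theta_0)<I .$$
*This applies to $\breve e$ with any classifier and score. In addition, $\log\breve e\le\log(M+1)$, whereas $I$ grows at least linearly in $N$ when $\rho>0$.*

The proof is in Appendix A.2. The table lists the coefficient of $\Delta^2/(2v)$ in each growth rate. The last column takes $n=15$, $N=135$, $M=2$ and $\rho=0.7$.

| method | coefficient | example |
|---|---|---|
| likelihood ratio on the labels | $n$ | 15 |
| any soft-rank or two-sample bet | at most $\frac M{M+1}(n+N\rho^2)$ | 54.1 |
| label likelihood ratio times the optimal two-sample bet on unlabeled points | $n+\frac M{M+1}N\rho^2$ | 59.1 |
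| $S_t$ (optimal) | $n_{\rm eff}$ | 63.0 |

The last three coefficients have the same limit as $M\to\infty$.

### 4.4 The Cost of Learning the Predictor

In high dimension, a test may be able to stop long before $\mathrm{err}_t$ is small. To study this regime, let $X\in\mathbb R^k$ and let $|\cdot|$ be the Euclidean norm. Let $\mathcal C(k,\rho_0)$ consist of all $P\in\mathcal N$ with

$$\mathbb E_P[XX^\top]\preceq\mathrm{Id},\qquad \bigl|\mathbb E_P[(Y-\theta_0)X]\bigr|^2\ge v\rho_0^2 .$$

Put $q_\alpha=\log(1/\alpha)$ and

$$\Psi(q)=1+\min\left\{\frac q{n\Delta^2},\ \ \frac q{N\rho_0^2\Delta^2}+\frac1{\rho_0^2}\sqrt{\frac{kq}{N\Delta^2(Mn+N\Delta^2)}}\right\}.$$

**Theorem 4.5.** *There are $c,C>0$, depending only on $\theta_0$, such that for all $k,n,N,M\ge1$, $\alpha\le1/16$, $0<\rho_0\le\sqrt v$ and $0<\Delta\le1-\theta_0$,*
$$c\,\Psi(q_\alpha)\le\inf_{\tau\text{ valid}}\ \sup_{P\in\mathcal C(k,\rho_0)}\mathbb E_{P,\theta_0+\Delta}\,\tau\le C\,\Psi(q_\alpha).$$
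*Moreover, one valid test that uses neither $\Delta$ nor $\rho_0$ has $\mathbb E\tau\le C\,\Psi\bigl(q_\alpha+\log(1+\log\Psi(q_\alpha))\bigr)$ on every such class.*

Apart from the unavoidable first step, unlabeled data therefore save more than a constant factor exactly when
$$N\rho_0^2\gg n\qquad\text{and}\qquad k\ll \frac{q_\alpha\,\rho_0^4\,N(Mn+N\Delta^2)}{n^2\Delta^2}.$$
This range includes cases where the test stops while the fitted coefficients are still dominated by noise. Running the adaptive test alongside $S_t$, each at level $\alpha/2$, gives one test with the stopping-time guarantees of both. The proof is in Appendix A.5.

### 4.5 Power under Concept Shift

In $\mathcal P_2$, the covariate law $P_X$ is unknown and common to all four groups, and validity is required for every $P_X$. Let $\eta_0$ be bounded away from $0$ and $1$. Put $I_{\rm cs}=n\,\mathbb E\,\mathrm{kl}(\eta_1(X),\eta_0(X))$.

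**Proposition 4.6.** *For any $N$ and $M$, every valid test has $I_{\rm cs}\mathbb E\tau\ge\log(1/\alpha)$ whenever $I_{\rm cs}>0$. One test that uses only the observed labeled data has $\mathbb E\tau\sim\log(1/\alpha)/I_{\rm cs}$ as $\alpha\to0$, for all such $P_X$ and $\eta_1$.*

The test is a classical mixture of likelihood ratios (Appendix A.6). It covers all of $H_1(\mathcal P_2)$, whereas Tenzer et al. (2026) require $\eta_1\ge\eta_0$ everywhere. The optimal rate does not depend on $N$.

## 5 Conclusions and Future Work

We replaced a guarantee of non-trivial power for binary covariates by optimal growth rates and stopping times for general covariates. Under label shift, the best rate for small effects is a weighted average of the known-null rate and the PPI rate, with weights $M:1$.

Our results assume a binary label and use the reference value $\theta_0$, which $\mathcal P_1$ specifies but which the statistic $\breve e$ does not need. The constant in Theorem 4.1 comes partly from a compactness argument and is not explicit. We have not evaluated the tests empirically. General labels, and the sharp constant in Theorem 4.5, are natural next steps.

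## A Proofs

In A.1–A.4, the constants in $O(\cdot)$ and the meaning of "small $\Delta$" depend only on $n,N,M,\theta_0$. We write $G(z,\omega,f)=\mathbb E\log e_{z,\omega}[f]$. We repeatedly use the following consequence of Jensen's inequality:

$$Z\ge0,\quad \mathbb E_{\mathbb B}Z\le1\quad\Longrightarrow\quad\mathbb E_{\mathbb A}\log Z\le\mathrm{KL}(\mathbb A\|\mathbb B).\tag{3}$$

### A.1 Proofs for Section 3

**Lemma A.1.** *The root $r$ exists, is continuous in $(u,z)\in[0,1]\times\mathcal Z$, is nondecreasing in $u$, and satisfies $r=\bar u+O(\lambda)$. Moreover $b\ge1-\kappa$, $a(u,1)\ge a(u,0)\ge0$, and*
$$r\,a(u,1)=\bar u\,b,\qquad(1-r)\,a(u,0)=(1-\bar u)\,b.\tag{4}$$
*In particular, the payoffs $g_j$ are continuous and nonnegative.*

*Proof.* Since $M\ge1$, we have $L_{\bar\vartheta}\ge1/2$ on $[0,1]$. So $\bar u$ is continuous. It increases in $u$, lies in $[0,1]$, and is below $1$ when $u<1$.

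The left side of (2) minus the right side is $F(r)=c_2r^2-c_1r+c_0$, where
$$c_2=\lambda(1-\kappa),\qquad c_1=\lambda(1-\kappa\bar u)+\kappa(1-\lambda\theta_0)\ge\kappa(1-\kappa),\qquad c_0=\kappa\bar u(1-\lambda\theta_0).$$
Since $F(0)\ge0\ge F(\bar u)$, there is a root in $[0,\bar u]$. The smallest root is
$$r=\frac{2c_0}{c_1+\sqrt{c_1^2-4c_0c_2}} .$$
This is continuous. It is nondecreasing in $\bar u$, because $c_0$ increases and $c_1$ does not.

We have $b\ge1-\lambda\theta_0\ge1-\kappa$. Equation (2) reads $(\bar u-r)b=\lambda r(1-r)/\kappa$, which gives both $r=\bar u+O(\lambda)$ and (4). For $u<1$ we have $r<1$, so (4) gives $a(u,0)\ge0$. Continuity extends this to $u=1$. Finally, $a(u,1)-a(u,0)=\lambda/\kappa\ge0$. ∎

**Proof of Proposition 3.1.** We have $L_\vartheta+M=(M+1)L_{\bar\vartheta}$ and $na+Nb=(n+N)(1+\lambda(y-\theta_0))$. Hence, for all $u$ and $y$,

$$\sum_jn_j\,(g_j(u,y)-1)=(M+1)(n+N)\,\lambda\,(y-\theta_0).\tag{5}$$

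Let $m_j\ge0$ be the mean of one factor from group $j$. By independence, the mean of the bet is
$$\prod_jm_j^{n_j}\le\exp\sum_jn_j(m_j-1).$$
When $\theta=\theta_0$, the exponent is zero by (5).

For general $\theta$, put $\psi=ng_1+Ng_2$. The exponent equals
$$\omega(\theta-\theta_0)\bigl(\mathbb E[\psi(f(X),1)\mid Y=1]-\mathbb E[\psi(f(X),0)\mid Y=0]\bigr).$$
The function $A=L_\vartheta/L_{\bar\vartheta}=M+1-M/L_{\bar\vartheta}$ is nonnegative and nondecreasing, so $\psi(u,1)\ge\psi(u,0)$. Also,
$$\psi(u,0)=A(0)(n+N)(1-\lambda\theta_0)+Nb(u)\,(A(u)-A(0))$$
is nondecreasing in $u$. Under stochastic dominance, the exponent is therefore at most zero for $\theta\le\theta_0$. ∎

**Proof of Proposition 3.2.** Take $\vartheta=\theta$ and $u=\eta(x)$, and let $\bar P=P_{\bar\theta}$. Then $\bar u=\bar P(Y=1\mid X=x)$.

The function $\varphi(\lambda)=\mathbb E_{\bar P}[(r-\theta_0)/b]$ is continuous, and $\varphi(0)=\bar\theta-\theta_0>0$. At $\lambda=\kappa/\theta_0$ we have $F(\theta_0)=\kappa(\bar u-1)\le0$, so $r\le\theta_0$ and $\varphi\le0$. Let $\lambda^*$ be a zero of $\varphi$.

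Define $R^*$ by $R^*_X=\bar P_X/b$ and $R^*(Y=1\mid X)=r$. Its total mass is $\mathbb E_{\bar P}[1/b]=1-\lambda^*\varphi(\lambda^*)=1$. Also $R^*(Y=1)=\mathbb E_{\bar P}[r/b]=\theta_0$. Thus $R^*\in\mathcal N$.

By construction $\bar P_X=bR^*_X$, and (4) gives $\bar P=aR^*$. It follows that
$$P_\theta=g_1R^*,\qquad P_{\theta,X}=g_2R^*_X,\qquad P=g_3R^*,\qquad P_X=g_4R^*_X .$$
So the bet is the stated likelihood ratio, and its expected logarithm is $\mathrm{KL}(\mathbb P_{P,\theta}\|\mathbb P_{R^*,\theta_0})\ge I$. The reverse inequality follows from Proposition 3.1 and (3), applied to each $R\in\mathcal N$. ∎

### A.2 Small Effects and the Proof for Subsection 4.3

Define the bounded quantities
$$U=\frac{Y-\theta_0}v,\qquad W=\eta-\theta_0+\frac{Y-\eta}\kappa,\qquad \xi^*=\frac{n_{\rm pp}}{(M+1)(n+N)v}\le\frac1v,\qquad s=\frac U{M+1}-\xi^*W,$$
and let
$$h_1^*=U-s,\qquad h_2^*=\mathbb E_P[h_1^*\mid X],\qquad h_3^*=-s,\qquad h_4^*=\mathbb E_P[h^*_3\mid X].$$

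**Lemma A.2.** *(i) We have $\mathbb E_P[s\mid Y]=0$ and*
$$\sum_jn_j\mathbb E_P[h_j^{*2}]=\mathbb E_P[U(nh_1^*+Nh_2^*)]=n_{\rm eff}/v .$$

*(ii) For small $\Delta$, the laws $P^\pm=(1\pm\Delta s)P$ lie in $\mathcal N$. Both $\mathrm{KL}(\mathbb P_{P,\theta}\|\mathbb P_{P^+,\theta_0})$ and $\mathrm{KL}(\mathbb P_{P^-,\theta}\|\mathbb P_{P,\theta_0})$ equal $n_{\rm eff}\Delta^2/(2v)+O(\Delta^3)$. The corresponding log-likelihood ratios are $O(\Delta)$.*

*(iii) Let $\Delta$ be small and $z=(\theta_0+\beta\Delta,\xi\Delta)$, with $\beta\in[0,1]$ and $\xi\in[0,1+1/v]$. Then $g_j=1+O(\Delta)$, and for every $f$,*
$$G(z,1,f)=\frac{n_{\rm eff}\Delta^2}{2v}+\Delta^2\,O\bigl(\Delta+|\beta-1|+|\xi-\xi^*|+\|f-\eta\|\bigr).$$

*Proof.* (i) Under $P$, the variables $\eta-\theta_0$ and $Y-\eta$ are centered and orthogonal, with variances $v\rho^2$ and $v(1-\rho^2)$. Hence $\mathbb E_P[UW]=(n+N)/n_{\rm pp}$. This gives $\mathbb E_P[sU]=0=\mathbb E_Ps$, that is, $\mathbb E_P[s\mid Y]=0$.

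Next,
$$h_1^{*2}+Mh_3^{*2}=\tfrac M{M+1}U^2+(M+1)\xi^{*2}W^2 .$$
The same identity holds for $h_2^*,h_4^*$ with $U,W$ replaced by $(\eta-\theta_0)/v$ and $\eta-\theta_0$. The two claimed values now follow, respectively, from
$$n\mathbb E_PW^2+Nv\rho^2=\frac{v(n+N)^2}{n_{\rm pp}},\qquad nW+N(\eta-\theta_0)=(n+N)(Y-\theta_0).$$

(ii) Membership in $\mathcal N$ follows from (i). In both comparisons, the density ratio for a point of group $j$ is $1+\Delta h_j^*+O(\Delta^2)$. The dominating law has density $1+O(\Delta)$ with respect to $P$ or $P_X$. Expanding $x\log x-x+1$ at $x=1$ gives the divergence $\Delta^2\mathbb E_P[h_j^{*2}]/2+O(\Delta^3)$ per point. Sum over the points and use (i).

(iii) Lemma A.1 gives $r=u+O(\Delta)$. Therefore $g_j=1+\Delta h_j+O(\Delta^2)$, where
$$h_3=\xi\Bigl(u-\theta_0+\frac{y-u}\kappa\Bigr)-\frac{\beta(y-\theta_0)}{(M+1)v},\qquad h_1=h_3+\frac{\beta(y-\theta_0)}v,$$
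and $h_4,h_2$ are obtained from $h_3,h_1$ by setting $y=u$.

Now expand the logarithm. We have $P_\theta=(1+\Delta U)P$, and (5) gives $\sum_jn_j\mathbb E_P[g_j-1]=0$ exactly. Hence, with $u=f(X)$,
$$G(z,1,f)=\Delta^2\,\mathbb E_P\Bigl[U(nh_1+Nh_2)-\tfrac12\sum_jn_jh_j^2\Bigr]+O(\Delta^3).$$
The integrand is Lipschitz in $(u,\beta,\xi)$. At $(\eta(X),1,\xi^*)$ we have $h_j=h_j^*$, so by (i) its mean there is $n_{\rm eff}/(2v)$. ∎

**Proof of Proposition 4.4.** (a) Lemma A.2(ii) gives the upper bound on $I$. By (3), $I\ge G(z,1,\eta)$ for every $z$. Lemma A.2(iii) with $\beta=1$ and $\xi=\xi^*$ then gives the lower bound.

(b) Let $\bar{\mathbb P}$ be the law of a step in which all datasets come from $\bar P=(P_\theta+MP)/(M+1)$. Put $I_2=\mathrm{KL}(\mathbb P_{P,\theta}\|\bar{\mathbb P})$. By (3), $\mathbb E\log e'\le I_2$.

For $R\in\mathcal N$, splitting each log density ratio through $\bar P$ gives
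$$\mathrm{KL}(\mathbb P_{P,\theta}\|\mathbb P_{R,\theta_0})=I_2+(M+1)\bigl[n\,\mathrm{KL}(\bar P\|R)+N\,\mathrm{KL}(\bar P_X\|R_X)\bigr].$$
By data processing, $\mathrm{KL}(\bar P\|R)\ge\mathrm{kl}(\bar\theta,\theta_0)$, which proves the first claim.

The statistic $\breve e$ has mean one under any common law, by exchangeability, and is at most $M+1$ by definition. Finally, $I\ge I_2\ge N\,\mathrm{KL}(P_{\theta,X}\|\bar P_X)$, and this divergence is positive when $\rho>0$. ∎

The table follows from the expansion $\mathrm{KL}(P_\theta\|\bar P)+M\,\mathrm{KL}(P\|\bar P)=\frac M{M+1}\frac{\Delta^2}{2v}+O(\Delta^3)$. For the covariate marginals, the leading term has the extra factor $\rho^2$.

### A.3 Proofs for Subsection 4.1

We first show that a whole neighborhood of bets is nearly optimal, uniformly in $P$ and $\Delta$.

**Lemma A.3.** *For $\varepsilon\in(0,1/4)$ there are $\delta,C>0$, depending only on $\varepsilon,n,N,M,\theta_0$, with the following property. For all $P$ and $\theta>\theta_0$ there is a square $B\subset\mathcal Z$ of side at least $\delta\Delta$, on which $\vartheta-\theta_0+\lambda\le C\Delta$, such that*
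$$|\log e_{z,\omega}[f]|\le C\Delta,\qquad G(z,\omega,f)\ge(1-3\varepsilon)I-C\Delta^2\|f-\eta\|^2$$
*for all $z\in B$, all $\omega\in[1-2\varepsilon,1-\varepsilon]$ and all $f$.*

*Proof.* Concavity of the logarithm gives $G(z,\omega,f)\ge\omega G(z,1,f)$. By (1), the second bound follows once we show
$$G(z,\omega,f)\ge\omega I-2\varepsilon\Delta^2-C\Delta^2\|f-\eta\|^2.\tag{6}$$

*Case $\Delta\le\Delta_0$.* Let $B$ consist of the points $(\theta_0+\beta\Delta,\xi\Delta)$ with $\beta\in[1-\delta,1]$ and $\xi\in[\xi^*,\xi^*+\delta]$. For small $\Delta_0$, it lies in $\mathcal Z$. Combine Lemma A.2(iii), Proposition 4.4(a) and the inequality $x\le\delta+x^2/\delta$ to obtain
$$G(z,1,f)\ge I-C_1\Delta^2\bigl(\Delta_0+\delta+\|f-\eta\|^2/\delta\bigr),$$
where $C_1$ does not depend on $\delta$ or $\Delta_0$. Choosing these so that $C_1(\Delta_0+\delta)\le2\varepsilon$ gives (6). The bound on $|\log e_{z,\omega}[f]|$ follows from $g_j=1+O(\Delta)$.

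*Case $\Delta>\Delta_0$.* For $\omega\le1-\varepsilon$, the functions $\log(1-\omega+\omega g_j)$ are bounded and uniformly continuous on their compact domain. Since $\Delta>\Delta_0$, this gives the two bounds of the form $C\Delta$.

Choose $\delta$ so that moving each of $u,\vartheta,\lambda$ by at most $\delta$ changes each of these functions by at most $\varepsilon\Delta_0^2/\sum_jn_j$. Take it also smaller than the sides of $\mathcal Z$. Let $B\subset\mathcal Z$ be a square of side $\delta\Delta$ that contains $(\theta,\lambda^*)$.

By Proposition 3.2, $G((\theta,\lambda^*),\omega,\eta)\ge\omega I$. Since $P_{\theta,X}\le P_X/\theta_0$,
$$G(z,\omega,f)\ge\omega I-\varepsilon\Delta_0^2-C_2\,P_X(|f-\eta|>\delta).$$
The last probability is at most $\|f-\eta\|^2/\delta^2\le\Delta^2\|f-\eta\|^2/(\delta\Delta_0)^2$, which gives (6). Finally, take the smaller $\delta$ of the two cases. ∎

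In Lemmas A.2(iii) and A.3, the values $f(X)$ and $\eta(X)$ are compared pointwise. So both lemmas remain true when $\eta,\rho,I$ are computed from $(H,Y)$ and $f$ is still an arbitrary function of $X$.

**Proof of Theorem 4.1.** It suffices to prove the bounds with $1-3\varepsilon$ in place of $1-\varepsilon$, for $\varepsilon<1/4$. The value of $C$ may grow from line to line.

*Step 1: the cost of mixing.* The density of $\pi$ decreases in $d$, and $\Lambda(C\Delta)\le\Lambda(\Delta)+\log C$ for $C\ge1$. So the square of Lemma A.3 has $\pi(B)\ge e^{-\ell(\Delta)-C}$.

Let $Z_t$ be the average of $\sum_{i\le t}\log e^{(i)}_{z,\omega}[f_i]$ under the prior conditioned on $B\times[1-2\varepsilon,1-\varepsilon]$. Jensen's inequality gives
$$\log S_t\ge Z_t-\ell(\Delta)-C.\tag{7}$$
The increments of $Z_t$ are bounded by $C\Delta$. Their conditional means given the past are at least $(1-3\varepsilon)I-C\Delta^2\|f_t-\eta\|^2$. Taking expectations proves (a).

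*Step 2: optional stopping.* By (7) and the bound on the increments, $Z_{t\wedge\tau_\alpha}\le\Gamma+C$ for all $t$. Optional stopping and monotone convergence give
$$(1-3\varepsilon)\,I\;\mathbb E\tau_\alpha\le\Gamma+C+C\Delta^2\,\mathbb E\sum_{t\le\tau_\alpha}\|f_t-\eta\|^2.\tag{8}$$

Apply the same argument to the second half of $S_t$, with $H$ constant. Then $\eta=\theta_0$, the prediction error is zero, and $I=n\,\mathrm{kl}(\theta,\theta_0)$. This proves (c).

*Step 3: a deterministic horizon.* Let $Z^0_t$ be the process of Step 1 for the second half of $S_t$, with $\varepsilon=1/6$. Its increments are i.i.d. and bounded by $C_0\Delta$. By (1), their mean is at least $\Delta^2$. On $\{\tau_\alpha>t\}$ we have $Z^0_t\le\Gamma+C_0$.

Put $T_0=\lceil2(\Gamma+C_0)/\Delta^2\rceil$. For $t\ge T_0$, Hoeffding's inequality gives
$$\mathbb P(\tau_\alpha>t)\le\mathbb P(Z_t^0\le t\Delta^2/2)\le e^{-t\Delta^2/(8C_0^2)} .$$
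Summing over $t$ yields $\mathbb E(\tau_\alpha-T_0)_+\le8C_0^2/\Delta^2$. Since $\|f_t-\eta\|\le1$, the expected sum in (8) is at most $\sum_{t\le T_0}\mathrm{err}_t+8C_0^2/\Delta^2$. As $\Gamma\ge1$, we have $T_0\le C\Gamma/\Delta^2$, and (b) follows.

The statement about $H$ follows from the remark after Lemma A.3. ∎

**Proof of Corollary 4.2.** The growth rate follows from Theorems 4.1(a) and 4.3(a). As $\min(\alpha,\Delta)\to0$, we have $\Gamma\to\infty$ and $\Gamma\sim\log(1/\alpha)+\log\log(e/\Delta)$. The Cesàro means of $\sup_\theta\mathrm{err}_t$ tend to zero, so the last term in Theorem 4.1(b) is $o(\Gamma)$. Now let $\varepsilon\to0$. ∎

### A.4 Proof for Subsection 4.2

**Proof of Theorem 4.3.** (a) The first claim is (3), applied to $t$ steps with the null $R^*$.

For the second, assume $\mathbb E\tau<\infty$. Let $Z_t$ be the log-likelihood ratio of $t$ steps against $\mathbb P_{R^*,\theta_0}$. Its increments are bounded above and have mean $I$, so they are integrable. A change of measure, Jensen's inequality and Wald's identity give
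$$\alpha\ge\mathbb P_{R^*,\theta_0}(\tau<\infty)\ge\mathbb E\,e^{-Z_\tau}\ge e^{-I\,\mathbb E\tau}.$$

(b) Farrell's argument spends the error of one null over many time scales, but the projection $R^*$ moves with $\Delta$. We therefore fix the null, move the law of $X\mid Y$ under the alternative, and then apply Baire's theorem.

*Step 1: a local bound.* Fix $P\in\mathcal N$ and $\varepsilon\in(0,1/2)$. For large $j$, put
$$\Delta_j=j^{-j},\qquad P^j=(1-\Delta_js)P,\qquad\mathbb Q_j=\mathbb P_{P^j,\theta_0+\Delta_j},\qquad\mathbb P_0=\mathbb P_{P,\theta_0}.$$
By Lemma A.2(ii), the one-step divergence $D_j=\mathrm{KL}(\mathbb Q_j\|\mathbb P_0)$ satisfies $D_j\sim n_{\rm eff}(P)\Delta_j^2/(2v)$. Let $T_j=\lfloor(1-2\varepsilon)(\log j)/D_j\rfloor$, which is eventually increasing.

Since $\Delta_j/\Delta_{j-1}\le1/j$, we have $T_{j-1}D_j\to0$. Pinsker's inequality gives $\mathbb Q_j(\tau\le T_{j-1})\le\alpha+o(1)$.

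The events $A_j=\{T_{j-1}<\tau\le T_j\}$ are disjoint, so $\mathbb P_0(A_j)\le1/j$ for infinitely many $j$. Under $\mathbb Q_j$, the log-likelihood ratio of $T_j$ steps has mean at most $(1-2\varepsilon)\log j$ and variance $O(\log j)$. Split $A_j$ according to whether it exceeds $(1-\varepsilon)\log j$. Along those $j$, Chebyshev's inequality gives
$$\mathbb Q_j(A_j)\le j^{1-\varepsilon}\,\mathbb P_0(A_j)+O\bigl(1/(\varepsilon^2\log j)\bigr)\to0 .$$
Hence $\mathbb E_{\mathbb Q_j}\tau\ge(1-\alpha-o(1))T_j$ along this subsequence. Since $\log\log(1/\Delta_j)\sim\log j$,
$$\limsup_j\frac{n_{\rm eff}(P)\,\Delta_j^2\;\mathbb E_{\mathbb Q_j}\tau}{2v\log\log(1/\Delta_j)}\ge(1-2\varepsilon)(1-\alpha).\tag{9}$$

*Step 2: category.* For $m\ge3$, let $\mathcal U_m$ be the set of $P\in\mathcal N$ for which some $\Delta<\min(1/m,1-\theta_0)$ satisfies
$$n_{\rm eff}(P)\,\Delta^2\;\mathbb E_{P,\theta_0+\Delta}\tau>2v(1-\alpha-1/m)\log\log(1/\Delta).$$
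The map $P\mapsto n_{\rm eff}(P)$ is continuous in total variation, because $v(1-\rho^2)=\inf_{0\le f\le1}\mathbb E_P(Y-f(X))^2$. The map $P\mapsto\mathbb E\tau=\sup_T\mathbb E[\tau\wedge T]$ is lower semicontinuous. So $\mathcal U_m$ is open.

It is also dense, by (9), the convergence $P^j\to P$, and the continuity of $n_{\rm eff}$. The space $\mathcal N$ is complete, so $\bigcap_m\mathcal U_m$ is a dense $G_\delta$. On this set, the claim follows from Proposition 4.4(a). ∎

### A.5 Proof for Subsection 4.4

In this subsection, constants depend only on $\theta_0$. Note that $q_\alpha\ge1$ and that $\Psi(xq)\le x\Psi(q)$ for $x\ge1$.

**The test.** Divide time into consecutive blocks $j=0,1,\dots$, where block $j$ has two halves of $m=2^j$ steps each. Pair each observed unlabeled point with its own null unlabeled point from the same step, and let $D$ denote the difference of the two.

From the first half of the block, compute two vectors:

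- $w_1$, the average of $(Y-\theta_0)X$ over the $Mnm$ null labeled points;
- $w_2$, the average of the $Nm$ differences $D$.

From the $nm$ observed labels and the $Nm$ differences in the second half, compute
$$V_0=\frac{2\sum_i(Y_i-\theta_0)}{\sqrt{nm}},\qquad V_l=\frac{\sum_i\langle w_l,D_i\rangle}{\bigl(\sum_i\langle w_l,D_i\rangle^2\bigr)^{1/2}}\quad(l=1,2),$$
with $0/0=0$. Fix positive weights with $\sum_j\gamma_j\le1$. Reject at the end of block $j$ if
$$\max_lV_l\ge x_j,\qquad x_j=\sqrt{2\log(3/(\alpha\gamma_j))}.$$

**Validity.** Under any null, the variables $\langle w_l,D_i\rangle$ are independent and symmetric given $w_l$. Condition on their absolute values and apply Hoeffding's inequality to their signs. This gives $\mathbb P(V_l\ge x)\le e^{-x^2/2}$. Hoeffding's inequality gives the same bound for $V_0$. A union bound shows that the test is valid.

**Power of one block.** Let $P\in\mathcal C(k,\rho_0)$ and $d=\mathbb E_P[(Y-\theta_0)X]$. Under the alternative, $\mathbb ED=\Delta d/v$. Since $P_\theta\le P/\theta_0$, we also have $\mathbb E[DD^\top]\preceq(4/\theta_0)\mathrm{Id}$.

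Let $w=w_1$ if $Mn\ge N\Delta^2$, and $w=vw_2/\Delta$ otherwise. Rescaling does not change the corresponding statistic, which we call $V$. Put $\nu=m\max(Mn,N\Delta^2)$ and $\varsigma^2=|d|^2+k/\nu$. Then $w$ has mean $d$ and covariance at most $(C/\nu)\mathrm{Id}$, and it is independent of the second half. Therefore
$$\mathbb E\langle w-d,d\rangle^2\le\frac{C|d|^2}\nu,\qquad \mathbb E\Bigl(\sum_i\langle w,D_i-\mathbb ED\rangle\Bigr)^2\le\mathbb E\sum_i\langle w,D_i\rangle^2\le CNm\,\varsigma^2 .$$
By Markov's inequality, with probability at least $3/4$ each of these three random quantities is at most twelve times its bound. On this event, if $\nu|d|^2\ge48C$, we have $\langle w,d\rangle\ge|d|^2/2$. Hence
$$V\ge c\,\frac{\sqrt{Nm}\,\Delta|d|^2}{\varsigma}-1\ge c'\Bigl(Nm\Delta^2\min\Bigl\{\rho_0^2,\frac{\nu\rho_0^4}k\Bigr\}\Bigr)^{1/2}-1,$$
provided that the last expression is positive.

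Suppose that $m$ exceeds a large constant times the second entry of the minimum in $\Psi(x_j^2)$. Then the last expression exceeds $x_j$. The condition on $\nu|d|^2$ also holds, because $\nu|d|^2\ge vNm\Delta^2\rho_0^2$.

If instead $m\ge Cx_j^2/(n\Delta^2)$, Chebyshev's inequality gives $V_0\ge x_j$ with probability at least $3/4$. In summary, block $j$ rejects with probability at least $3/4$ whenever
$$2^j\ge C\,\Psi\bigl(q_\alpha+\log(1/\gamma_j)\bigr).\tag{10}$$

**Upper bounds.** Let $q\ge q_\alpha$ and $j_0=\lceil\log_2\Psi(q)\rceil$. Suppose that
$$\log(1/\gamma_{j_0+i})\le C(1+i)\,q\qquad\text{for all }i\ge0.\tag{11}$$
Then (10) holds for all $j\ge j_1=j_0+i_0$, where $i_0$ is a constant. The blocks are independent, and block $j$ ends before time $2^{j+2}$. Hence
$$\mathbb E\tau\le\sum_{j\ge j_1}2^{j+2}\,4^{-(j-j_1)}=2^{j_1+3}\le C\,\Psi(q).$$

When $\Delta$ and $\rho_0$ are known, take $q=q_\alpha$ and $\gamma_j=2^{-|j-j_0|}/3$. These satisfy (11).

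For the adaptive test, take $\gamma_j=1/((j+1)(j+2))$ and $q=q_\alpha+\log(1+\log\Psi(q_\alpha))$. Since $\Psi(q)\le q\Psi(q_\alpha)$, we have $j_0+2\le Ce^q$. Also $\log(1/\gamma_{j_0+i})\le2\log(j_0+2)+i$. So (11) holds again.

**Lower bound.** Let $\mu$ be uniform on the $2k$ signed coordinate vectors scaled to length $\sqrt k$. For $\sigma\in\{\pm1\}^k$, define $P^\sigma$ by
$$X\sim\mu,\qquad \eta(x)=\theta_0+\rho_0\sqrt{v/k}\,\langle\sigma,x\rangle .$$
Since $\rho_0\sqrt v\le v$, this function takes values in $[0,1]$. We have $\mathbb E[XX^\top]=\mathrm{Id}$ and $d=\rho_0\sqrt{v/k}\,\sigma$, so $P^\sigma\in\mathcal C(k,\rho_0)$.

With respect to $\mu$, the law of $X$ given $Y=y$ and the shifted covariate law have the densities
$$1+\frac{(y-\theta_0)\rho_0\langle\sigma,x\rangle}{\sqrt{vk}}\qquad\text{and}\qquad1+\frac{\Delta\rho_0\langle\sigma,x\rangle}{\sqrt{vk}} .\tag{12}$$

Draw $\sigma$ uniformly. Let $\mathbb A$ and $\mathbb B$ be the resulting laws of the first $T$ steps under $\theta_0+\Delta$ and $\theta_0$. We bound $\mathrm{KL}(\mathbb A\|\mathbb B)$ by the chain rule, revealing the data in three stages.

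1. The labels are independent of $\sigma$. They contribute $nT\,\mathrm{kl}(\theta,\theta_0)\le nT\Delta^2/v$.
2. Given the labels, the covariates of groups 1, 3 and 4 have the same law under $\mathbb A$ and $\mathbb B$. They contribute zero.
3. The $NT$ points of group 2 are revealed one at a time. Under $\mathbb B$, each has conditional law $\mu$. Under $\mathbb A$, given the earlier data $O$, it has the second density in (12) with $\sigma$ replaced by $\hat\sigma=\mathbb E_{\mathbb A}[\sigma\mid O]$. Bounding KL by $\chi^2$, it contributes at most $\Delta^2\rho_0^2\,\mathbb E|\hat\sigma|^2/(vk)$.

Let $\mathrm{MI}$ denote mutual information under $\mathbb A$. Pinsker's inequality and the independence of the coordinates of $\sigma$ give
$$\mathbb E|\hat\sigma|^2\le2\sum_i\mathrm{MI}(\sigma_i;O)\le2\,\mathrm{MI}(\sigma;O).$$
The mutual information is at most the average divergence of the data given $\sigma$ from any fixed reference law. Take the reference law with the same labels and with independent covariates drawn from $\mu$. By (12) and the $\chi^2$ bound,
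$$\mathrm{MI}(\sigma;O)\le T\rho_0^2\bigl((M+1)n+N\Delta^2\bigr)/v .$$
Since also $|\hat\sigma|^2\le k$, we obtain
$$\mathrm{KL}(\mathbb A\|\mathbb B)\le\frac{nT\Delta^2}v+\frac{NT\Delta^2\rho_0^2}v\,\min\Bigl\{1,\frac{4T\rho_0^2(Mn+N\Delta^2)}{vk}\Bigr\}.\tag{13}$$

Now let a valid test have finite worst-case expected stopping time $t^*\ge1$, and take $T=\lceil2t^*\rceil\le3t^*$. Then $\mathbb A(\tau\le T)\ge1/2$ and $\mathbb B(\tau\le T)\le\alpha$. By data processing and $\alpha\le1/16$,
$$\mathrm{KL}(\mathbb A\|\mathbb B)\ge q_\alpha/2-\log2\ge q_\alpha/4 .$$
So one of the two terms in (13) is at least $q_\alpha/8$. If it is the first, then $T\ge cq_\alpha/(n\Delta^2)$. If it is the second, then both
$$T\ge\frac{cq_\alpha}{N\rho_0^2\Delta^2}\qquad\text{and}\qquad T^2\ge\frac{c\,kq_\alpha}{\rho_0^4N\Delta^2(Mn+N\Delta^2)} .$$
Together with $t^*\ge1$, this gives $t^*\ge c\,\Psi(q_\alpha)$ and completes the proof of Theorem 4.5. ∎

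### A.6 Proof for Subsection 4.5

**Proof of Proposition 4.6.** Compare the alternative with the null that has the same $P_X$. Only the labels of group 1 enter the likelihood ratio. Its logarithm is bounded above and has mean $I_{\rm cs}$. The proof of Theorem 4.3(a) then gives the lower bound.

For the upper bound, fix a countable algebra that generates the Borel sets. Enumerate as $f^{(1)},f^{(2)},\dots$ the simple functions on this algebra with rational values in $(0,1)$. Clipping $\eta_1$ away from $0$ and $1$ and approximating the result in $L^1(P_X)$ shows that
$$\inf_i\mathbb E\,\mathrm{kl}\bigl(\eta_1(X),f^{(i)}(X)\bigr)=0 .$$

Give weight $2^{-i}$ to the likelihood ratio of $f^{(i)}$ against $\eta_0$ on the observed labeled data. The mixture is a nonnegative martingale under every null, so stopping when it reaches $1/\alpha$ is valid. The $i$th log-likelihood ratio has increments bounded by a constant $C_i$. Optional stopping, as in (8), gives
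$$\bigl(I_{\rm cs}-n\,\mathbb E\,\mathrm{kl}(\eta_1,f^{(i)})\bigr)\,\mathbb E\tau\le\log(1/\alpha)+i\log2+C_i$$
whenever the first factor is positive. Let $\alpha\to0$, and then optimize over $i$. ∎
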